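# A smoothness threshold for sampling a class of high-dimensional posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab posteriors built on a convex negative log-likelihood contract at the optimal rate once the sample size $n$ is of order $s\log d$, where $s$ is the sparsity and $d$ the dimension. We determine, up to logarithms, the sample size needed to draw from them. Suppose that the Fisher information is nearly isotropic and that the Hessian per observation is $\alpha$-Hölder, $0<\alpha\le 1$. Put $\mathsf K=s(\log d)^{2+\alpha}/n^\alpha$. If $\mathsf K$ is below a constant, a coordinatewise forward-backward sampler runs in polynomial time, with no condition on the signal strengths. Conversely, every algorithm that evaluates the likelihood and its derivatives needs of the order of $\exp(c\min(\mathsf K,s))$ evaluations on some member of the class. The computational sample size is therefore $s^{1/\alpha}$. As an application, we sample the posterior of sparse logistic regression with Gaussian design from $n\ge Cs\log^4d$ observations.

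## 1. Introduction

The statistical theory of spike-and-slab priors extends well beyond the Gaussian linear model. Convexity of the negative log-likelihood $\ell$ and curvature along sparse directions give optimal contraction (Castillo et al. (2015); Atchadé (2017); Atchadé and Bhattacharyya (2018)). Atchadé (2015) proposed a computational method of the same generality. It linearizes $\ell$ and keeps the prior intact, as in forward-backward splitting, and it applies to convex $\ell$ with Lipschitz gradient. That paper left open whether accuracy and fast mixing can be had together, and it named generalized linear models as an intended application.

Subsequent guarantees for sampling have concentrated on the linear model.

- Yang et al. (2016) proved rapid mixing when no coefficient is near the detection boundary.
- Montanari and Wu (2024) allowed such coefficients when $n$ is proportional to $d$.
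- For signals drawn from the prior, Kumar et al. (2025) reached $n\approx s^3$ and Kumar et al. (2026) lowered the exponent. Lee et al. (2026) obtained a nearly linear sample size.

For other likelihoods, the usual route is a Gaussian approximation of the posterior (Belloni and Chernozhukov (2009)). With sparse priors this is justified under a minimum signal condition (Atchadé and Bhattacharyya (2018); Li and Lu (2026)), which removes the uncertainty about the model. Even within a known model of size $s$, the approximation generally requires $n\gg s^2$ (Katsevich (2023)).

### 1.1. Main contribution

We identify the property of a general likelihood that decides whether sampling is feasible. Let $a$ be the relative change in the Hessian of $\ell$ when one coefficient moves by the detection level $\sqrt{\log d/n}$. For nearly isotropic problems, the deciding quantity is
$$\mathsf K=s\,a^2\log^2d .$$

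Theorem 2 gives a polynomial-time sampler when $\mathsf K$ is below a constant. It assumes nothing about the sizes of the coefficients, so the posterior may be spread over exponentially many models.

Theorem 3 shows that $\exp(c\mathsf K)$ evaluations are necessary. This lower bound is unconditional, and it holds for likelihoods whose global condition number tends to one. In particular, convexity and a Lipschitz gradient cannot by themselves guarantee both accuracy and fast mixing.

Together the two theorems give the threshold $n\approx s^{1/\alpha}$ of Corollary 4. A Lipschitz Hessian is thus the smoothness at which sampling and estimation need the same sample size, up to logarithms. Corollary 5 treats logistic regression. To our knowledge it is the first polynomial-time guarantee for that posterior at nearly linear sample size without a minimum signal condition.

The main tool is a spectral gap criterion, Proposition 1. Its closest predecessor is the criterion of Anari et al. (2024) on the hypercube, which asks that the matrix of second differences of the Hamiltonian have small operator norm. Second differences and second derivatives may differ by order $a$ in each entry, so a direct comparison requires $sa\ll1$. We need only $\sqrt s\,a\ll1$, and this is what makes the threshold sharp. The proof starts from the discrete Bochner method of Boudou et al. (2006).

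The lower bound hides a random sign vector, as Feige et al. (2011) do for submodular maximization. Here the hidden structure must fit inside an almost quadratic convex function. Unlike the barriers of Bandeira et al. (2023), the bound is not restricted to local Markov chains.

Section 2 states the assumptions, Section 3 describes the sampler, and Section 4 contains the main results. Section 5 treats logistic regression and Section 6 lists what remains open. Proofs are in the Appendix.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix $M$, let $\|M\|_{(k)}$ be the supremum of $|x'My|$ over $k$-sparse unit vectors $x,y$. For a vector, $\|x\|_{(k)}$ is the Euclidean norm of its $k$ largest entries in absolute value.

Sorting the entries of $x$ into groups of $k$ writes $x$ as a sum of $k$-sparse vectors whose norms add up to at most $\|x\|+\|x\|_1/\sqrt k$. Hence
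$$|x'My|\le\|M\|_{(k)}\Big(\|x\|+\frac{\|x\|_1}{\sqrt k}\Big)\Big(\|y\|+\frac{\|y\|_1}{\sqrt k}\Big).\tag{1}$$

The total variation distance $\mathsf d_{\rm tv}$ is a supremum over events, so it is at most one. Running times count evaluations of $\ell$ and $\nabla\ell$, real arithmetic, Gaussian distribution functions, and draws from univariate truncated Gaussians.

## 2. Posterior distributions with sparse priors

We use the prior from the Laplace-slab example of Atchadé (2015). The coordinates of $\theta\in\mathbb R^d$ are independent with law
$$\mu(\mathrm dy)=(1-\mathsf q)\,\mathsf{Dirac}_0(\mathrm dy)+\mathsf q\,\frac\lambda2e^{-\lambda|y|}\mathrm dy,\qquad \mathsf q=d^{-u},\quad u>1 .$$
The posterior is $\check\Pi(\mathrm d\theta)\propto e^{-\ell(\theta)}\mu^{\otimes d}(\mathrm d\theta)$. The model $\delta\in\{0,1\}^d$ is given by $\delta_j=\mathbf 1\{\theta_j\ne0\}$.

Let $L>0$ be the curvature scale of $\ell$, typically of order $n$. We fix $A\ge1$ and $\kappa\in(0,1]$, and assume $A^{-1}\le\lambda/\sqrt{L\log d}\le A$. Unless stated otherwise, constants depend only on $(u,A,\kappa)$, and $d$ exceeds such a constant.

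**H1.** The function $\ell$ is convex and twice continuously differentiable on $\mathbb R^d$.

**H2.** We are given integers $1\le s\le d$ and $k\ge s$, and $s$-sparse vectors $\hat\theta,v$ with $\|v\|^2\le1-\kappa$. Set $\Sigma=I-vv'$ and
$$\mathcal B=\Big\{\theta:\ \|\theta-\hat\theta\|\le\sqrt{k\log d/L},\ \ \|\theta-\hat\theta\|_1\le k\sqrt{\log d/L}\Big\}.$$
For some $\epsilon,a\ge0$ the following hold.

1. $\|\nabla\ell(\hat\theta)\|_\infty\le\lambda/2$.
2. $\|L^{-1}\nabla^2\ell(\theta)-\Sigma\|_{(k)}\le\epsilon$ for all $\theta\in\mathcal B$.
3. $\|\nabla^2\ell(\theta)-\nabla^2\ell(\bar\theta)\|_{(k)}\le La$ for all $\theta,\bar\theta\in\mathcal B$ with $\|\theta-\bar\theta\|_1\le\sqrt{\log d/L}$.

**Remark.** The point $\hat\theta$ is a pilot estimate such as the lasso. The conditions on the Hessian are local and involve only sparse directions, so $d$ may far exceed $n$. The vector $v$ allows one direction of reduced information, which occurs in logistic regression.

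## 3. The forward-backward sampler

Replacing $\theta$ by $\sqrt L\theta$ and $\lambda$ by $\lambda/\sqrt L$, we take $L=1$ in this section. Write $w=\theta-\hat\theta$ and set
$$\tau=\frac{2(1-\mathsf q)}{\mathsf q\lambda},\quad \omega=\sqrt{\log\tau},\quad b=\frac{u-1}{20u}\,\omega,\quad R=24\,\omega,\quad r=K\lambda\sqrt s,$$
where $K$ is a large constant. Then $\tau=d^{u+o(1)}$, and $\lambda,\omega,b,R$ are all of order $\sqrt{\log d}$.

### 3.1. A localized target

We make two changes to $\check\Pi$, both negligible in total variation. First we delete the part of the slab near the origin, and use the reference measure
$$\nu(\mathrm dy)=\mathsf{Dirac}_0(\mathrm dy)+\tau^{-1}\mathbf 1\{|y|\ge b\}\,\mathrm dy\quad\text{on}\quad\mathsf X=\{0\}\cup\{|y|\ge b\}.$$
A point of $\mathsf X^d$ close to $\hat\theta$ is then automatically sparse.

Second, we switch off the non-quadratic part of $\ell$ far from $\hat\theta$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
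$$D(\theta)=\ell(\theta)-\ell(\hat\theta)-\langle\nabla\ell(\hat\theta),w\rangle,\qquad f_0=D-\tfrac12w'\Sigma w,\qquad f=\chi(\|w\|/r)f_0 .$$
For $t\in\mathbb R$, let
$$\ell_t(\theta)=\langle\nabla\ell(\hat\theta)-tv,w\rangle+\tfrac12\|w\|^2+f(\theta),\qquad \Pi_t(\mathrm d\theta)\propto e^{-\ell_t(\theta)-\lambda\|\theta\|_1}\nu^{\otimes d}(\mathrm d\theta).$$

The localized posterior is $\tilde\Pi\propto e^{\langle v,w\rangle^2/2}\,\Pi_0$. By the Gaussian integral, it is the mixture
$$\tilde\Pi=\int\Pi_t\,m(\mathrm dt),\qquad m(\mathrm dt)\propto e^{\Lambda(t)-t^2/2}\mathrm dt,\qquad\Lambda(t)=\log\int e^{t\langle v,w\rangle}\mathrm d\Pi_0 .\tag{2}$$
Following the treatment of low-rank interactions in Koehler et al. (2022), we tabulate the one-dimensional law $m$ by Monte Carlo. It remains to sample $\Pi_t$. If $v=0$, then $\tilde\Pi=\Pi_0$ and no tabulation is needed.

### 3.2. The Markov kernel

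Consider the cells $[(i-1)R/2,(i+1)R/2)$, $i\in\mathbb Z$. Those with even $i$ partition $\mathbb R$, and so do those with odd $i$. From $\theta\in\mathsf X^d$, one step of the sampler is as follows.

1. Choose a coordinate $j$ and one of the two partitions uniformly. Let $I$ be the cell containing $\theta_j$.
2. Draw $y$ from the law on $I$ proportional to
$$\exp\Big(-\partial_j\ell_t(\theta)(y-\theta_j)-\tfrac12(y-\theta_j)^2-\lambda|y|\Big)\nu(\mathrm dy).$$
3. Let $\bar\theta$ be $\theta$ with $\theta_j$ replaced by $y$. Accept $\bar\theta$ with probability
$$\exp\big(-1-f(\bar\theta)+f(\theta)+\partial_jf(\theta)(y-\theta_j)\big).$$
If it is rejected, return to step 2.

Step 2 samples the forward-backward model of Atchadé (2015) in one coordinate, with step size $1/L$ in the original units. Step 3 turns this into an exact draw from the conditional law of $\Pi_t$ within the cell. The chain starts from the product measure obtained by deleting $f$ from $\ell_t$.

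## 4. The computational threshold

### 4.1. A spectral gap criterion

Let $\nu_1,\dots,\nu_d$ be arbitrary finite measures on $\mathbb R$. Let $f\in C^2(\mathbb R^d)$ be any function for which $\pi\propto e^{-f}\bigotimes_j\nu_j$ defines a probability measure. For each $j$, fix a partition of $\mathbb R$ into cells of length $R$.

Given $x$, draw $x_j^*$ from the conditional law under $\pi$ of the $j$-th coordinate, given its cell and the other coordinates. Let $x^{(j)}$ be the resulting point, and set
$$p_j(x)=\mathbb P(x_j^*\ne x_j\mid x),\qquad Q_jF(x)=F(x)-\mathbb E[F(x^{(j)})\mid x].$$
Each $Q_j$ is an orthogonal projection in $L^2(\pi)$. Let $\mathcal N(x)$ be the set of points reached from $x$ by moving at most two coordinates within their cells.

**Proposition 1.** *There are universal constants $\vartheta_0,C>0$ with the following property. Let $\vartheta\le\vartheta_0$, and let $k\geq1$ be an integer. Suppose that for $\pi$-almost every $x$, either $f$ vanishes on a neighborhood of $\mathcal N(x)$, or*
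$$\sum_jp_j(x)\le k,\qquad\|\nabla^2f(x)\|_{(k)}\le\frac{\vartheta}{R^2},\qquad\sup_{\bar x\in\mathcal N(x)}\|\nabla^2f(\bar x)-\nabla^2f(x)\|_{(k)}\le\frac{\vartheta}{R^2\sqrt k}.\tag{3}$$
*Then every $F\in L^2(\pi)$ satisfies*
$$\sum_{i\ne j}\langle Q_iF,Q_jF\rangle_\pi\ge-C\vartheta\sum_j\|Q_jF\|_\pi^2 .$$

*Proof.* See the Appendix.

**Remark.** The proof approximates the change of $f$ across a jump by the trapezoidal rule. The main term then involves derivatives of $f$ at a single common point, where the operator norm applies. We never estimate the pairwise differences of the quadrature error. Instead we sum them by parts, which costs $\sqrt k$ rather than $k$.

### 4.2. Upper and lower bounds

**Theorem 2.** *There are constants $K,C_0,c_0>0$ such that the following holds. Assume H1–H2 with $k\ge C_0s$ and*
$$(\epsilon+a\sqrt s)\log d\le c_0.\tag{4}$$

1. *For every $t$, the kernel of Section 3.2 is reversible for $\Pi_t$ and has spectral gap at least $1/(40d)$.*
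2. *In expected time polynomial in $d$, the sampler returns a point whose law is within $d^{-(u-1)/2}$ of $\check\Pi$ in total variation.*
3. *If $v=0$, it uses $O(d(s+\log d))$ evaluations of $\ell$ and $\nabla\ell$ in expectation.*

*Proof.* See the Appendix.

For the converse we allow any randomized adaptive algorithm with unlimited computation. It knows the prior and all the parameters in H2, including $\hat\theta$. A query at $\theta$ returns $\ell(\theta)$ and all derivatives of $\ell$ at $\theta$.

**Theorem 3.** *There is a constant $c>0$ such that the following holds. Let $1\le s\le d$ and $0<a\le1/\log d$. There are an $s$-sparse $\hat\theta$ and a finite family of smooth functions $\ell$ with $\nabla\ell(\hat\theta)=0$, $\nabla^2\ell(\hat\theta)=LI$, and, on all of $\mathbb R^d$,*
$$\|\nabla^2\ell(\theta)-\nabla^2\ell(\bar\theta)\|\le La\,\min\Big(1,\ \sqrt{L/\log d}\,\|\theta-\bar\theta\|\Big).\tag{5}$$
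*For any algorithm that makes at most $N$ queries and outputs a model $\delta$, there is a member of the family for which the law of the output is at total variation distance at least*
$$1-(N+3)\exp(-c\,sa^2\log^2d)-d^{-(u-1)/2}$$
*from the $\delta$-marginal of $\check\Pi$.*

*Proof.* See the Appendix.

These functions satisfy H1–H2 for every $k$, with $v=0$ and $\epsilon=a$. So the condition on $a$ in (4) cannot be relaxed by more than a factor of order $\sqrt{\log d}$.

The theorem also covers any sampler for the Moreau-Yosida approximation of Atchadé (2015) that accesses $\ell$ through its derivatives. When $sa^2\log d\to\infty$, no smoothing parameter gives both accurate model probabilities and polynomial cost on the whole family.

We now express the threshold as a sample size. Take $L=n$, $k=\lceil C_0s\rceil$ and $0<\alpha\le1$. Let $\mathcal C_\alpha$ be the class of problems $(\ell,\hat\theta,v)$ that satisfy H1, H2(1), and
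$$\Big\|\frac{\nabla^2\ell(\hat\theta)}n-\Sigma\Big\|_{(k)}\le\frac{c_0}{2\log d},\qquad\frac{\|\nabla^2\ell(\theta)-\nabla^2\ell(\bar\theta)\|_{(k)}}n\le\|\theta-\bar\theta\|^\alpha\quad\text{on }\mathcal B .$$

**Corollary 4.** *Let $\mathsf K=s(\log d)^{2+\alpha}/n^\alpha$. There is a constant $c>0$ such that:*

1. *If $\mathsf K\le c$, every posterior in $\mathcal C_\alpha$ can be sampled to accuracy $d^{-(u-1)/2}$ in polynomial time.*
2. *Any algorithm with accuracy $1/2$ on all of $\mathcal C_\alpha$ needs at least $\frac14e^{c\min(\mathsf K,s)}-3$ queries.*

*Proof.* See the Appendix.

For example, let $s$ be a positive power of $d$ and $n=s^\gamma$ with $\gamma>1$. Sampling is polynomial if $\gamma>1/\alpha$, and needs $\exp(s^{\Omega(1)})$ queries if $\gamma<1/\alpha$. In both cases Lemma 6 shows that the posterior concentrates within $O(\sqrt{s\log d/n})$ of $\hat\theta$.

## 5. Application to Bayesian logistic regression

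Let $X_1,\dots,X_n$ be independent $\mathbf N(0,I_d)$ vectors. Given these, let the $z_i\in\{0,1\}$ be independent with log-odds $\langle X_i,\theta_\star\rangle$. Then
$$\ell(\theta)=\sum_{i=1}^n\Big[\log\big(1+e^{\langle X_i,\theta\rangle}\big)-z_i\langle X_i,\theta\rangle\Big].$$

**Corollary 5.** *Fix $u>1$ and $B\ge1$, and take $\lambda=24\sqrt{n\log d}$. There is $C=C(u,B)$ such that the following holds for large $d$. Suppose that*
$$\|\theta_\star\|_0\le s,\qquad\|\theta_\star\|\le B,\qquad Cs\log^4d\le n\le d^B .$$
*With probability at least $1-C/d$ over the data, an algorithm given the data and $(s,u,B)$ samples $\check\Pi$ to total variation accuracy $d^{-(u-1)/2}$ in expected time polynomial in $d$.*

*Proof.* See the Appendix.

The guarantee is uniform in $\theta_\star$. Any number of its $s$ coefficients may lie at the detection boundary.

## 6. Further discussion

Several questions remain.

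- Our bounds do not decide whether sampling is polynomial when $\mathsf K$ lies between a constant and $\log d$. We also do not know whether $\mathrm{poly}(d)\,e^{O(\mathsf K)}$ evaluations always suffice.
- Theorem 3 concerns the worst case in a smoothness class. A particular rough likelihood may have other structure that makes it tractable.
- H2(2) excludes strongly correlated designs. Some restriction is to be expected for a guarantee that is uniform in the data: already for quadratic Hamiltonians on the hypercube, sampling is NP-hard beyond a spectral bound (Galanis et al. (2024)).
- The accuracy $d^{-(u-1)/2}$ comes from deleting part of the slab. We have not treated arbitrary accuracy or optimized the constants.

## 7. APPENDIX: Proofs

### 7.1. Proof of Proposition 1

Rescale so that $R=1$, and put $\bar a=\vartheta/\sqrt k$. Let $x\sim\pi$, and draw the $x_j^*$ independently given $x$. Write
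$$D_j=F(x^{(j)})-F(x),\qquad G_j^2=\mathbb E[D_j^2\mid x],\qquad H=\nabla^2f(x),\qquad\mathcal E=\sum_j\|Q_jF\|_\pi^2 .$$
Then $\langle Q_iF,Q_jF\rangle_\pi=\mathbb E[D_iD_j]$ for $i\ne j$, and $\mathbb E\|G\|^2=2\mathcal E$.

Define the trapezoidal error and a modified interaction by
$$e_i=f(x^{(i)})-f(x)-\tfrac12(x_i^*-x_i)\big(\partial_if(x)+\partial_if(x^{(i)})\big),$$
$$M_{ij}=(x_i^*-x_i)\big(\partial_if(x^{(j)})-\partial_if(x)\big)-2e_i .$$
The trapezoidal rule is exact for quadratic $f$, and $|e_i|$ is at most the oscillation of $\partial_{ii}f$ between $x$ and $x^{(i)}$.

**Step 1: one pair.** Fix $i\ne j$. Condition on the other coordinates and on the two cells. On the resulting rectangle let
$$\zeta=\zeta_{ij}=\sup|\partial_{ij}f|+\operatorname{osc}\partial_{ii}f .$$
Almost surely $\zeta\le|H_{ij}|+3\bar a\le4\vartheta$ and $|M_{ij}|\le2\zeta$. We claim that, conditionally,
$$\mathbb E\big[(1-\tfrac14M_{ij})D_iD_j\big]\ge-C\zeta^2\,\mathbb E\big[(D_i^2+D_j^2)\mathbf 1\{x_i^*\ne x_i,\ x_j^*\ne x_j\}\big].\tag{6}$$

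Write $(y,z,y^*,z^*)=(x_i,x_j,x_i^*,x_j^*)$. For a function $g$ on the rectangle, put
$$\square g=g(y^*,z^*)-g(y^*,z)-g(y,z^*)+g(y,z).$$
Let $\varrho$ be the density of $(y,z)$ with respect to the product of its marginals. Then $-\square\log\varrho=\square f$, and $|\square f|\le\zeta$. So $\varrho(y,z)\varrho(y^*,z^*)$ and $\varrho(y^*,z)\varrho(y,z^*)$ are within a factor $e^\zeta$ of each other. Integrating $y^*$ and $z^*$ against the marginals gives $|\log\varrho|\le\zeta$.

With respect to the product of four marginals, $(y,z,y^*,z^*)$ has density $\varrho(y,z)\varrho(y^*,z)\varrho(y,z^*)$. Therefore the functional
$$\mathbb E^\circ[\,\cdot\,]=\mathbb E[\varrho(y^*,z^*)\,\cdot\,]$$
is invariant under each of the swaps $y\leftrightarrow y^*$ and $z\leftrightarrow z^*$.

Set $\bar D_i=D_i+\frac12\square F$ and $\bar D_j=D_j+\frac12\square F$. Under the two swaps, $\bar D_i$ is (odd, even), $\bar D_j$ is (even, odd), and $\square F$ is (odd, odd). Expanding the product gives
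$$\mathbb E^\circ[D_iD_j]=\tfrac14\mathbb E^\circ[(\square F)^2].\tag{7}$$

Next let $\xi=-\log\varrho(y^*,z^*)-\frac14M_{ij}$, so that $|\xi|\le2\zeta$. The (odd, odd) component of $-\log\varrho(y^*,z^*)$ is $\frac14\square f$. The error $e_i=e_i(y,y^*,z)$ is odd under the first swap. So the (odd, odd) component of $M_{ij}$ is
$$\frac{y^*-y}2\sum_{\bar y\in\{y,y^*\}}\big[\partial_if(\bar y,z^*)-\partial_if(\bar y,z)\big]+e_i(y,y^*,z^*)-e_i(y,y^*,z)=\square f .$$
Thus $\xi$ has no (odd, odd) component, and $\mathbb E^\circ[\xi\bar D_i\bar D_j]=0$.

We also have
$$\frac{1-M_{ij}/4}{\varrho(y^*,z^*)}=1+\xi+O(\zeta^2),\qquad D_iD_j-\bar D_i\bar D_j=-\tfrac12(D_i+D_j)\square F-\tfrac14(\square F)^2 .$$
With (7), the left side of (6) is therefore at least
$$\mathbb E^\circ\Big[\big(\tfrac14-\tfrac\zeta2\big)(\square F)^2-\zeta|\square F|\,(|D_i|+|D_j|)-C\zeta^2|D_iD_j|\Big].$$
Each term vanishes if $y=y^*$ or $z=z^*$. Young's inequality and $\varrho\le e^\zeta$ now give (6).

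**Step 2: the error terms.** If $f$ vanishes near $\mathcal N(x)$, all $\zeta_{ij}$ and $M_{ij}$ vanish at $x$. We may therefore work at a point satisfying (3).

Since $0\le p_j\le1$ and $\sum_jp_j\le k$, the sum $\sum_jp_jH_{ij}^2$ is at most the sum of the $k$ largest $H_{ij}^2$. That is at most $\vartheta^2$. Hence
$$\sum_jp_j(|H_{ij}|+3\bar a)^2\le20\vartheta^2 .$$
The right sides of (6), summed over pairs and averaged, are thus at least $-C\vartheta^2\mathcal E$.

**Step 3: the main terms.** Put $m_i=\mathbb E[(x_i^*-x_i)D_i\mid x]$ and $\bar e_i=\mathbb E[e_iD_i\mid x]$. Since $\mathbb E[|D_i|\mid x]\le\sqrt{p_i}\,G_i$,
$$\|m\|\le\|G\|,\qquad\|m\|_1\le\sqrt k\|G\|,\qquad\|\bar e\|_1\le2\vartheta\|G\|.$$
Moreover $\partial_if(x^{(j)})-\partial_if(x)=(x_j^*-x_j)(H+E^{(j)})_{ij}$, where $E^{(j)}$ depends only on $(x,x_j^*)$ and $\|E^{(j)}\|_{(k)}\le\bar a$. By conditional independence,
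$$\sum_{i\ne j}\mathbb E[M_{ij}D_iD_j\mid x]=\sum_{i\ne j}m_iH_{ij}m_j+\sum_j\mathbb E\Big[(x_j^*-x_j)D_j\sum_{i\ne j}m_iE^{(j)}_{ij}\,\Big|\,x\Big]+2\sum_{i\ne j}\bar e_i\,Q_jF .$$
In absolute value:

- the first sum is at most $5\vartheta\|G\|^2$, by (1);
- the second is at most $4\bar a\|G\|\sum_j\sqrt{p_j}G_j\le4\vartheta\|G\|^2$, again by (1);
- the third is at most $4\vartheta\|G\|\big(|\sum_jQ_jF|+\|G\|\big)$, because $|Q_jF|\le G_j$.

If $\sum_{i\ne j}\langle Q_iF,Q_jF\rangle_\pi\ge0$ there is nothing to prove. Otherwise $\|\sum_jQ_jF\|_\pi^2\le\mathcal E$, and the three bounds have total expectation at most $C\vartheta\mathcal E$. Together with (6) and Step 2, this proves the proposition. ∎

### 7.2. Proof of Theorem 2

We take $L=1$. The constants are chosen in the order $K$, $C_0$, $c_0$, with $2R\le r$. Decreasing $k$ only weakens H2, so we take $k=\lceil C_0s\rceil$. Let
$$\mathcal G=\{\theta:\ \|w\|\le r,\ \|w\|_1\le8\sqrt s\,r\}.$$
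For large $C_0$, the set $\mathcal B$ contains every point within $\ell_1$-distance $3\omega$ of $\mathcal G$.

Lemmas 6 and 7 compare $\tilde\Pi$ with $\check\Pi$. Lemma 8 checks the hypothesis of Proposition 1, and Lemma 9 handles a single coordinate.

Define
$$U=D+\langle\nabla\ell(\hat\theta),w\rangle+\lambda(\|\theta\|_1-\|\hat\theta\|_1).$$
Let $\tilde U$ be the same expression with $D$ replaced by $\tilde D=\frac12w'\Sigma w+f$. Then $\check\Pi$ and $\tilde\Pi$ are the normalizations of
$$\mathsf m=e^{-U}(\mathsf{Dirac}_0+\tau^{-1}\mathrm dy)^{\otimes d},\qquad\tilde{\mathsf m}=e^{-\tilde U}\nu^{\otimes d}.$$
These two measures coincide on $\mathcal G\cap\mathsf X^d$. The next lemma is a deterministic form of the cone argument of Castillo et al. (2015).

**Lemma 6.** *Assume H1 and H2(1)–(2) with $\epsilon\le\kappa/162$. For large $K$, both $\mathsf m(\mathcal G^c)$ and $\tilde{\mathsf m}(\mathcal G^c)$ are at most $d^{-u}\mathsf m(\mathbb R^d)$.*

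*Proof.* H2(1) and the sparsity of $\hat\theta$ give
$$U\ge D+\tfrac\lambda2\|w\|_1-2\lambda\sqrt s\|w\| .$$
We claim that, if $K\ge12/\kappa$,
$$U\ge\tfrac\lambda8\|w\|_1+\lambda\sqrt s\,r\qquad\text{on }\mathcal G^c.\tag{8}$$

Suppose first that $\|w\|_1\ge8\sqrt s\|w\|$. Outside $\mathcal G$ this forces $\|w\|_1\ge8\sqrt s\,r$. Since $D\ge0$, we get $U\ge\frac\lambda4\|w\|_1$, and (8) follows.

Suppose now that $\|w\|_1<8\sqrt s\|w\|$, which forces $\|w\|>r$. By (1), the curvature of $\ell$ in the direction $w$ is at least $\kappa-81\epsilon\ge\kappa/2$ up to distance $r$ from $\hat\theta$. Convexity gives $D\ge\kappa r\|w\|/4\ge3\lambda\sqrt s\|w\|$, and (8) follows again.

At each point, $\tilde D$ is a convex combination of $D$ and $\frac12w'\Sigma w$. Both satisfy the lower bounds just used, so (8) also holds for $\tilde U$. Integrating, both masses are at most
$$e^{-K\lambda^2s}\big(1+16/(\lambda\tau)\big)^d\le2e^{-K\lambda^2s}.$$

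For a lower bound on the total mass, restrict to $w$ supported on the support of $\hat\theta$, with entries in $[0,1]$. This gives $\mathsf m(\mathbb R^d)\ge\tau^{-s}e^{-s-3\lambda s/2}$. Since $\lambda^2$ and $\log\tau$ are of order $\log d$, a large $K$ completes the proof. ∎

**Lemma 7.** *Fix all coordinates except $\theta_j$, and suppose that $0\le\partial_{jj}\ell\le2$ for $|\theta_j|\le2\omega$. Then the conditional probability under $\check\Pi$ that $\theta_j\notin\mathsf X$ is $o(d^{-1-(u-1)/2})$, uniformly.*

*Proof.* Let $V(y)$ be $\ell+\lambda|y|$ along the line, normalized so that $V(0)=0$. The conditional law is proportional to $\tau\,\mathsf{Dirac}_0+e^{-V}\mathrm dy$.

If $V'(0+)\ge-5\omega$, then $\int_0^be^{-V}\le be^{5\omega b}$. Otherwise $V'\le-\omega$ on $(0,2\omega]$, and translation by $\omega$ gives $\int_0^be^{-V}\le\tau^{-1}\int_\omega^{\omega+b}e^{-V}$.

In both cases $(0,b)$ has probability at most
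$$be^{5\omega b}/\tau=d^{-u+(u-1)/4+o(1)}.$$
The interval $(-b,0)$ is treated in the same way. ∎

The hypothesis of Lemma 7 holds on every line through a point of $\mathcal G$ with $|\theta_j|<b$. A union bound gives $\check\Pi(\mathcal G\setminus\mathsf X^d)=o(d^{-(u-1)/2})$. With Lemma 6,
$$\mathsf d_{\rm tv}(\check\Pi,\tilde\Pi)=o(d^{-(u-1)/2}),\qquad\tilde\Pi(\mathcal G^c)\le2d^{-u}.\tag{9}$$

**Lemma 8.** *Assume (4) with $c_0$ small.*

1. *On $\mathsf X^d$ we have $|f|\le s$.*
2. *On every coordinate line through $\mathsf X^d$ we have $|\partial_{jj}f|\le C\epsilon$.*
3. *For every $t$ and every choice of one of the two partitions for each coordinate, $\Pi_t$ satisfies the hypothesis of Proposition 1 with $\vartheta=Cc_0$.*

*Proof.* Call $\theta$ regular if $w$ is $k$-sparse and $\|w\|\le4r$. For large $C_0$, regular points lie in $\mathcal B$. A point with $\|w\|\le4r$ and at most two coordinates outside $\mathsf X$ is regular, because then $\|w\|_0\le s+16r^2/b^2+2\le k$.

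Both $f_0$ and $\nabla f_0$ vanish at $\hat\theta$. Integrating H2(2) from $\hat\theta$ gives, at regular points,
$$|f_0|\le8\epsilon r^2,\qquad\|\nabla f_0\|_{(k)}\le4\epsilon r,\qquad\|\nabla^2f_0\|_{(k)}\le\epsilon .$$
The $i$-th derivative of $\chi(\|w\|/r)$ has operator norm at most $Cr^{-i}$ for $i\le3$. By the product rule, $f$ satisfies the same three bounds up to a constant factor. Since $f=0$ for $\|w\|\ge2r$ and $\epsilon r^2\le Cc_0s$, parts 1 and 2 follow.

For part 3, let $\theta\in\mathsf X^d$. If $\|w\|>3r$, then $f$ vanishes near $\mathcal N(\theta)$. Otherwise all of $\mathcal N(\theta)$ is regular. Between $\theta$ and any $\bar\theta\in\mathcal N(\theta)$:

- $f_0$ changes by at most $C\epsilon rR$;
- $\nabla f_0$ changes by at most $C\epsilon R$ in $\|\cdot\|_{(k)}$;
- $\nabla^2f_0$ changes by at most $Ca$ in $\|\cdot\|_{(k)}$, by a bounded number of applications of H2(3).

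The product rule gives
$$\|\nabla^2f(\bar\theta)-\nabla^2f(\theta)\|_{(k)}\le C(a+\epsilon R/r)\le C'(a+\epsilon/\sqrt s).$$
So the last two conditions in (3) hold with $\vartheta=Cc_0$.

It remains to bound $\sum_jp_j$. Since $\|\nabla f\|_{(k)}\le C\epsilon r<\lambda\sqrt s/2$, fewer than $s$ indices have $|\partial_jf(\theta)|>\lambda/2$. At most $2s+9r^2/b^2$ indices have one of $\theta_j,\hat\theta_j,v_j$ nonzero.

For every other $j$, we have $\theta_j=0$ and $|\partial_j\ell_t(\theta)|\le\lambda$. Along that coordinate, $\ell_t+\lambda|\theta_j|$ is $\frac12$-strongly convex by part 2, and is minimized at zero. Hence $p_j\le\tau^{-1}\int e^{-y^2/4}\mathrm dy\le1/d$. Altogether $\sum_jp_j\le3s+9r^2/b^2+1\le k$. ∎

Let $Q_j^0,Q_j^1$ be the projections in $L^2(\Pi_t)$ attached to the two partitions, and let $\bar Q_j=\frac12(Q_j^0+Q_j^1)$.

**Lemma 9.** *Conditionally on the other coordinates, $\operatorname{Var}(F)\le20\langle F,\bar Q_jF\rangle$. Consequently $\bar Q_j^2\succeq\bar Q_j/20$.*

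*Proof.* The conditional law is $P\propto e^{-V}\nu$, where $V$ is $\frac12$-strongly convex. Let $y_0$ minimize $V$, and let $I_0$ be the cell whose center is nearest to $y_0$. Put $I_i=I_0+iR/2$ for $i\in\mathbb Z$, and $J_i=I_i\cap I_{i+1}$ for $i\ge0$.

Let $y_1$ be the right endpoint of $J_i$. The interval $[y_1-6\omega,y_1-3\omega]$ lies in $J_i$, lies to the right of $y_0$, and has $\nu$-mass at least $1/\tau$. From any of its points to any point of $J_{i+1}$, the function $V$ increases by at least $9\omega^2/4$. Since $\nu(J_{i+1})\le2$,
$$P(J_{i+1})\le2\tau^{-5/4}P(J_i)\le P(J_i)/4 .$$

Let $F_i$ be the mean of $F$ on $I_i$, and $E_i=\int_{I_i}(F-F_i)^2\mathrm dP$. Then $\langle F,\bar Q_jF\rangle=\frac12\sum_{i\in\mathbb Z}E_i$. Comparing means on the overlaps, and then using Cauchy-Schwarz, gives
$$P(J_l)(F_{l+1}-F_l)^2\le2(E_l+E_{l+1}),\qquad(F_i-F_0)^2\le\sum_{l=0}^{i-1}2^{i-l}(F_{l+1}-F_l)^2 .$$
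Since $P(J_i)\le4^{l-i}P(J_l)$, it follows that
$$\sum_{i\ge1}\int_{J_i}(F-F_0)^2\mathrm dP\le2\sum_{i\ge1}E_i+4\sum_{l\ge0}(E_l+E_{l+1}).$$
The same bound holds to the left of $I_0$. Adding $E_0$ gives $\int(F-F_0)^2\mathrm dP\le10\sum_iE_i$.

On each line, the spectrum of $\bar Q_j$ therefore lies in $\{0\}\cup[1/20,1]$, which gives the second claim. ∎

**The spectral gap.** By Lemma 8(2), the remainder $f(\bar\theta)-f(\theta)-\partial_jf(\theta)(y-\theta_j)$ has absolute value at most $C\epsilon R^2\le1$. The acceptance probability thus lies in $[e^{-2},1]$. So each step is an exact conditional draw, and uses at most $e^2$ trials on average. The Markov operator is $I-\mathcal L/d$ with $\mathcal L=\sum_j\bar Q_j$. It is self-adjoint and positive.

Average Proposition 1 over independent uniform choices of the $d$ partitions, and add the diagonal terms from Lemma 9. For small $c_0$,
$$\|\mathcal LF\|^2\ge\big(\tfrac1{20}-Cc_0\big)\langle F,\mathcal LF\rangle\ge\tfrac1{40}\langle F,\mathcal LF\rangle .$$
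So $\mathcal L$ has no spectrum in $(0,1/40)$. If $\mathcal LF=0$, Lemma 9 shows that $F$ is almost surely constant along each coordinate. Since $\Pi_t$ is equivalent to a product measure, $F$ is constant. This proves part 1.

By Lemma 8(1), the initial law has density at most $e^{2s}$ with respect to $\Pi_t$. After $N$ steps the total variation error is therefore at most
$$\exp\big(s-N/(40d)\big).\tag{10}$$
With (9), this proves part 3, and part 2 when $v=0$.

**The mixture.** Let $\eta=d^{-u}$. The measure $m$ in (2) is the law of $\langle v,w\rangle+Z$, where $\theta\sim\tilde\Pi$ and $Z$ is an independent standard Gaussian. By (9), and for large $K$, it gives mass $1-O(\eta)$ to $[-2r,2r]$.

The derivative $\Lambda'(t)$ is the mean of $\langle v,w\rangle$ under $\Pi_t$. The spectral gap gives
$$0\le\Lambda''(t)=\operatorname{Var}_{\Pi_t}\langle v,w\rangle\le40R^2 .$$

Take a grid of mesh $\eta/(rR^2)$ in $[-2r,2r]$. By Chebyshev's inequality, polynomially many independent draws from each $\Pi_t$ estimate $\Lambda'$ within $\eta/r$ at all grid points, with probability $1-\eta$. By (10), independent runs of polynomial length can be coupled with all these draws with probability $1-\eta$.

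Integrating the estimates from $0$ gives a piecewise linear $\hat\Lambda$ with $|\hat\Lambda-\Lambda|=O(\eta)$ on $[-2r,2r]$. Draw $t$ from the density proportional to $e^{\hat\Lambda(t)-t^2/2}$ on this interval, and run the chain once more. The output is within $O(\eta)$ of $\tilde\Pi$, and (9) completes the proof. ∎

### 7.3. Proof of Theorem 3

Again take $L=1$. Let $t=c_1a\log d\le1/5$, with $c_1$ a small constant. We prove the bound with exponent $st^2$. It is vacuous if $st^2<1$, so assume $st^2\ge1$.

**The reference problem.** Choose $z>b$ such that
$$\int_{|y|\ge b}e^{zy-y^2/2-\lambda|y|}\,\mathrm dy=\tau .$$
This is possible because the integral is at most $\sqrt{2\pi}e^{b^2/2}<\tau$ at $z=b$, and tends to infinity with $z$.

Let $\hat\theta$ have its first $s$ entries equal to $z$ and the others zero. Let $\ell^\circ(\theta)=\frac12\|\theta-\hat\theta\|^2$, with posterior $\check\Pi^\circ$. By Lemma 7, $\check\Pi^\circ(\mathsf X^d)\ge1/2$. Conditionally on $\mathsf X^d$, the variables $2\delta_j-1$, $j\le s$, are independent fair signs.

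**The family.** Fix the following smooth functions, all with bounded derivatives.

- $\phi:\mathbb R\to[-1,1]$ equals $-1$ for $|y|\le1/3$ and $1$ for $|y|\ge2/3$.
- $\varpi:\mathbb R\to[0,1]$ equals $1$ for $1/3\le|y|\le2/3$, and vanishes for $|y|\le1/4$ and $|y|\ge3/4$.
- $\Psi:\mathbb R^2\to[0,1]$ vanishes if its first argument is at most $2$ or its second is at least $1$. Also $\Psi(y,0)=1$ for $y\ge3$.

For $\sigma\in\{-1,1\}^s$, put
$$S_\sigma=\frac1{st}\sum_{j\le s}\sigma_j\phi(\theta_j/b),\qquad T=\frac1{st}\sum_{j\le s}\varpi(\theta_j/b)^2,\qquad\ell^\sigma=\ell^\circ-37st^2\,\Psi(S_\sigma,T).$$

Both $(\phi')^2$ and $((\varpi^2)')^2$ are at most $C\varpi^2$. Hence, where $T\le1$,
$$\|\nabla S_\sigma\|+\|\nabla T\|\le\frac{C}{b\sqrt{st}} .$$
For $i=2,3$, the $i$-th derivatives of $S_\sigma$ and $T$ are diagonal tensors with operator norm at most $C/(b^ist)$. The perturbation vanishes where $T\ge1$, and $st\ge1$. The chain rule therefore gives, everywhere,
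$$\|\nabla^2\ell^\sigma-I\|\le Ct/b^2,\qquad\|\nabla^3\ell^\sigma\|\le Ct/b^3 .$$
For small $c_1$ these imply (5). Near $\hat\theta$ both $S_\sigma$ and $T$ are constant, so $\nabla\ell^\sigma(\hat\theta)=0$ and $\nabla^2\ell^\sigma(\hat\theta)=I$.

**The posterior mass.** Let $p$ be the probability that $s$ independent fair signs sum to at least $3st$. For independent signs of mean $5t$, the same event has probability at least $3/4$ by Chebyshev's inequality. Their relative entropy with respect to fair signs is at most $25st^2$. Data processing gives $\frac34\log(1/p)\le25st^2+\log2$, so $p\ge e^{-35st^2}$.

On $\mathsf X^d$ we have $T=0$ and $\phi(\theta_j/b)=2\delta_j-1$. Hence
$$\int e^{\ell^\circ-\ell^\sigma}\mathrm d\check\Pi^\circ\ge\tfrac12\,p\,e^{37st^2}\ge\tfrac12e^{2st^2}.$$
Since $\ell^\sigma=\ell^\circ$ on $\{S_\sigma\le2\}$, the posterior $\check\Pi^\sigma$ of $\ell^\sigma$ gives this set mass at most $2e^{-2st^2}$.

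Let $\mathcal A_\sigma=\{\delta:\sum_{j\le s}\sigma_j(2\delta_j-1)\le2st\}$. Lemma 7 applies to $\ell^\sigma$ on every line, so
$$\check\Pi^\sigma(\delta\in\mathcal A_\sigma)\le2e^{-2st^2}+d^{-(u-1)/2}.\tag{11}$$

**The algorithm.** Run the algorithm on $\ell^\circ$, stopping it after $N$ queries, and draw $\sigma$ uniformly and independently. By Hoeffding's inequality, each query has $S_\sigma\ge2$ with probability at most $e^{-2st^2}$. The output falls outside $\mathcal A_\sigma$ with at most the same probability.

If $S_\sigma<2$ at every query, then $\ell^\sigma$ and $\ell^\circ$ agree near every query. The run on $\ell^\sigma$ with the same random seed is then identical. So for some $\sigma$, the output on $\ell^\sigma$ lies in $\mathcal A_\sigma$ with probability at least $1-(N+1)e^{-2st^2}$. Comparing with (11) proves the theorem. ∎

### 7.4. Proof of Corollary 4

Let $a=(\log d/n)^{\alpha/2}$, so that $\mathsf K=sa^2\log^2d$. Every member of $\mathcal C_\alpha$ satisfies H2(3) with this $a$. It satisfies H2(2) with $\epsilon=c_0/(2\log d)+\sqrt k\,a$. Thus (4) holds for small $\mathsf K$, which proves part 1.

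For part 2, apply Theorem 3 with $\min(a,1/\log d)$ in place of $a$. Since $\min(1,y)\le y^\alpha$, inequality (5) places the family in $\mathcal C_\alpha$. ∎

### 7.5. Proof of Corollary 5

Let $\psi(y)=e^y/(1+e^y)^2$, so that $\nabla^2\ell(\theta)=\sum_i\psi(\langle X_i,\theta\rangle)X_iX_i'$. With $Z\sim\mathbf N(0,1)$, set
$$a_0(\theta)=\mathbb E\,\psi(\|\theta\|Z),\qquad a_2(\theta)=\mathbb E[Z^2\psi(\|\theta\|Z)].$$
The information per observation is
$$\mathcal I(\theta)=a_0I-(a_0-a_2)\,\theta\theta'/\|\theta\|^2,\qquad \mathcal I(0)=I/4 .$$
As $\psi(y)$ decreases in $|y|$, we have $c(B)\le a_2\le a_0\le1/4$ for $\|\theta\|\le B+1$. As $\psi$ is Lipschitz, so is $\mathcal I$ in operator norm.

**The good event.** Let $\bar k=\lceil\bar Cs\rceil$, with $\bar C$ chosen below, and $\rho=\sqrt{\bar k\log d/n}$. With probability $1-C/d$, the following hold.

(i) For every nonempty $J\subseteq\{1,\dots,n\}$ and every $\bar k$-sparse unit vector $x$,
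$$\sum_{i\in J}\langle X_i,x\rangle^2\le C\big(|J|\log(en/|J|)+\bar k\log d\big).$$

(ii) $\|n^{-1}\nabla^2\ell(\theta_\star)-\mathcal I(\theta_\star)\|_{(\bar k)}\le C\rho$.

(iii) $\max_{i,j}|X_{ij}|\le C\sqrt{\log d}$ and $\|\nabla\ell(\theta_\star)\|_\infty\le\lambda/12$.

For (i), an $m\times\bar k$ standard Gaussian matrix has norm above $\sqrt m+\sqrt{\bar k}+y$ with probability at most $e^{-y^2/2}$; take a union bound over submatrices. For (ii), apply Bernstein's inequality for subexponential variables on a $1/4$-net of each sparse sphere. For (iii), use Gaussian tails, and Hoeffding's inequality conditionally on a design whose columns have squared norm at most $2n$.

**The Hessian.** Let $\mathcal B_\star=\{\|\theta-\theta_\star\|\le\rho,\ \|\theta-\theta_\star\|_1\le\sqrt{\bar k}\rho\}$. For $\theta\in\mathcal B_\star$, put
$$\beta_i=|\psi(\langle X_i,\theta\rangle)-\psi(\langle X_i,\theta_\star\rangle)|\le\min(1,|\langle X_i,\theta-\theta_\star\rangle|).$$
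By (i) with $J=\{1,\dots,n\}$ and (1), the average $\bar\beta$ of the $\beta_i$ is at most $C\rho$.

Apply (i) to the sets $\{i:\beta_i>y\}$ and integrate over $y\in[0,1]$. The concavity of $p\mapsto p\log(e/p)$ gives
$$\frac1n\sum_i\beta_i\langle X_i,x\rangle^2\le C\big(\bar\beta\log(e/\bar\beta)+\rho^2\big).$$
Since $\rho=O(\log^{-3/2}d)$, Cauchy-Schwarz and (ii) yield
$$\sup_{\theta\in\mathcal B_\star}\|n^{-1}\nabla^2\ell(\theta)-\mathcal I(\theta_\star)\|_{(\bar k)}\le C\rho\log(e/\rho)=o(1/\log d).\tag{12}$$
By (i) and (iii), we also have for all $\theta,\bar\theta$
$$\|\nabla^2\ell(\theta)-\nabla^2\ell(\bar\theta)\|_{(\bar k)}\le Cn\sqrt{\log d}\,\|\theta-\bar\theta\|_1.\tag{13}$$

**The pilot.** Run forward-backward iterations from $0$ on $\ell+\frac\lambda3\|\cdot\|_1$, with step $1/L_1$, where $L_1=\|\sum_iX_iX_i'\|$. A move of length $h$ lowers the objective by at least $L_1h^2/2$, and ends at a point having a subgradient of norm at most $2L_1h$. The objective is nonnegative and starts at $n\log2$. So polynomially many iterations reach a point $\hat\theta$ with a subgradient $g$ satisfying $\|g\|_\infty\le\lambda/12$.

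This point minimizes $\ell-\langle g,\cdot\rangle+\frac\lambda3\|\cdot\|_1$. The gradient of the smooth part at $\theta_\star$ has sup-norm at most $\lambda/6$, which is half the penalty. By (12), for large $\bar C$, the argument for (8) applies with center $\theta_\star$. It gives
$$\|\hat\theta-\theta_\star\|\le C_1\lambda\sqrt s/n,\qquad\|\hat\theta-\theta_\star\|_1\le C_1\lambda s/n,$$
with $C_1$ depending only on $B$.

On the support of $\hat\theta$ we have $|\partial_j\ell(\hat\theta)-\partial_j\ell(\theta_\star)|\ge\lambda/6$. On the other hand, (1) and (12) give
$$\|\nabla\ell(\hat\theta)-\nabla\ell(\theta_\star)\|_{(\bar k)}\le2C_1\lambda\sqrt s .$$
If $\bar C>144C_1^2$, it follows that $\|\hat\theta\|_0\le\hat s$, where $\hat s=\min(d,\lceil144C_1^2s\rceil)$.

**Conclusion.** Take $L=na_0(\hat\theta)$, and take $v$ proportional to $\hat\theta$ with $\|v\|^2=1-a_2(\hat\theta)/a_0(\hat\theta)$. Then $L\Sigma=n\mathcal I(\hat\theta)$. One-dimensional quadrature computes these quantities to any inverse polynomial accuracy, which suffices. The constants $A$ and $\kappa$ depend only on $B$.

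Let $k=\lceil C_0\hat s\rceil$, and choose $\bar C$ so that $k\le\bar k$ and $\mathcal B\subseteq\mathcal B_\star$. We check H2 with sparsity $\hat s$.

- H2(1) holds because $\|\nabla\ell(\hat\theta)\|_\infty\le5\lambda/12$.
- H2(2) holds with $\epsilon=o(1/\log d)$, by (12) and the Lipschitz continuity of $\mathcal I$.
- H2(3) holds with $a=O(\log d/\sqrt n)$, by (13).

Hence $a\sqrt{\hat s}\log d=O\big(\sqrt{s\log^4d/n}\big)$. Condition (4) holds when $n\ge Cs\log^4d$ with $C$ large, and Theorem 2 applies. ∎
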